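# Kolmogorov's Superpositions with $n$ Nonlinear Hidden Units

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The network that Sprecher set out to implement writes every continuous function on the unit cube of dimension $n\ge2$ as*

$$f=\sum_{q=0}^{2n}\Phi_q(y_q),$$

*where each fixed hidden unit $y_q$ is built from a nonsmooth monotone function $\psi$. It is known that $2n$ units are too few, and that the units cannot all be smooth. We ask how many of them need $\psi$. If the inputs first pass through explicit affine functions $\ell_1,\dots,\ell_J$, with $J=5n^2$, then $n$ units $y_q=\sum_j\alpha_j\psi(\ell_j(x)+qa)$ suffice, together with $J+1$ affine units. The number $n$ is optimal among sums of continuous ridge functions of bounded variation with directions in general position, even if any finite number of $C^1$ units is added. If the additive form is given up, the total can be kept at $2n+1$: it suffices to take $n$ translates of one increasing function of $n$ variables and $n+1$ linear units. For $n=2$, one strictly increasing unit and finitely many linear units never suffice. Our nonlinear inner functions are obtained by Baire category.*

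**Keywords**—Superpositions, Kolmogorov, Hidden layer, Ridge functions, Lower bounds.

## 1. INTRODUCTION

Let $\mathscr E^n=[0,1]^n$, $n\ge2$. A finite family $u_1,\dots,u_m\in C(\mathscr E^n)$ is called *basic* if every $f\in C(\mathscr E^n)$ can be written as $\sum_i\Phi_i(u_i)$ with continuous outer functions $\Phi_i:\mathbb R\to\mathbb R$. Kolmogorov (1957) constructed a basic family with $2n+1$ members, and Sprecher (1965) obtained one from a single increasing function:

$$y_q=\sum_{p=1}^n\alpha_p\psi(x_p+qa),\qquad q=0,\dots,2n.\tag{1}$$

In the network of Hecht-Nielsen (1987), the members of the family are the *hidden units*, and only the outer functions depend on $f$. Sprecher (1996) proposed a digit formula for $\psi$. His analysis rests on a separation estimate for the images of grid points under (1), which is his Lemma 2. Köppen (2002) corrected the formula, and Braun and Griebel (2009) analysed the corrected function. What makes this hidden layer hard to implement is $\psi$, which occurs in every unit.

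Two limits on simplifying the layer are known. Sternfeld (1985) proved that a basic family has at least $2n+1$ members. Also, its members cannot all be $C^1$ (Vitushkin & Henkin, 1967; Fridman, 1972; see also Kaufman, 1974). Within these limits, the inner functions can be made Lipschitz (Fridman, 1967; see Actor & Knepley, 2017, for an algorithm). They can be made $C^2$ if one settles for approximation (Song et al., 2025). In the exact constructions just cited, all $2n+1$ units are nonsmooth.

We show that after an affine encoding of the inputs, $n$ units of Sprecher's form are enough, all remaining units being affine. We prove a matching lower bound for a class of hidden layers that contains both (1) and ours. As always, every unit, affine or not, has its own continuous outer function.

The saving comes from a change in Kolmogorov's count. At each stage of his construction, a unit contributes $+1$ toward the sign of $f$, except in narrow gaps where it may contribute $-1$. Since $n$ gaps can meet, $2n+1$ units are needed. We extend Sprecher's separation of grid images to a separation of short *sums* of grid images. The affine units can then cancel almost all of the wrong contribution, so that a gap costs about $1$ instead of $2$. One more linear unit takes care of the finitely many places where $n$ gaps meet.

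## 2. MAIN RESULTS

Fix $n\ge2$ and a rational number $a>0$. Let $J=5n^2$, let $\alpha_j$ be the square root of the $j$th prime, and put

$$\ell_0(x)=\sum_{p=1}^n\pi^px_p,\qquad \ell_j(x)=\alpha_j+\sum_{p=1}^nj^{\,p-1}x_p\quad(1\le j\le J).\tag{2}$$

The numbers $1,\alpha_1,\dots,\alpha_J$ are linearly independent over $\mathbb Q$. We say that $n$ or more affine functions are in *general position* if any $n$ of their gradients are linearly independent. By the Vandermonde determinant, this holds for $\ell_1,\dots,\ell_J$.

**THEOREM 1.** *There is a strictly increasing continuous function $\psi$ such that every $f\in C(\mathscr E^n)$ has a representation*

$$f(x)=\sum_{q=0}^{n-1}\Phi_q\left[\sum_{j=1}^J\alpha_j\psi(\ell_j(x)+qa)\right]+\sum_{j=0}^Jg_j(\ell_j(x))\tag{3}$$

*with continuous functions $\Phi_q$ and $g_j$.*

The first sum cannot be shortened, even if each occurrence of $\psi$ is replaced by a different function and the affine units by arbitrary smooth ones.

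**THEOREM 2.** *Let $\lambda_1,\dots,\lambda_L$ be affine functions in general position. Let $w\le n-1$ and*

$$y_q=\sum_{j=1}^L\psi_{qj}(\lambda_j),\qquad q=1,\dots,w,\tag{4}$$

*where the $\psi_{qj}$ are continuous and of bounded variation. Then for any finitely many $u_1,\dots,u_m\in C^1(\mathscr E^n)$, the family $y_1,\dots,y_w,u_1,\dots,u_m$ is not basic. The functions that it represents form a meagre subset of $C(\mathscr E^n)$.*

Thus, among basic families made of $C^1$ units and units as in (4), the least possible number of nonsmooth units is exactly $n$.

Formula (3) has more terms than Sprecher's. If the nonlinear units need not be sums of functions of one variable, Sternfeld's minimum of $2n+1$ terms can be kept.

**THEOREM 3.** *There is a continuous function $y$ on $[0,1+(n-1)a]^n$, strictly increasing in each variable, such that every $f\in C(\mathscr E^n)$ has a representation*

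$$f(x)=\sum_{q=0}^{n-1}\Phi_q[y(x_1+qa,\dots,x_n+qa)]+\sum_{p=1}^ng_p(x_p)+g_0\left(\sum_{p=1}^n\alpha_px_p\right)\tag{5}$$

*with continuous functions $\Phi_q$ and $g_p$.*

We obtain no digit formula for $\psi$ or $y$. We also do not decide whether Theorem 2 holds without general position, or whether (5) has the fewest possible nonlinear units when $n\ge3$.

The outer functions in (3) come from the following lemma. In its application, $v$ is a grid image and $r_1,\dots,r_k$ are the displacements caused by $k$ gaps.

**LEMMA 1.** *Let $A,F\subset\mathbb R$ be finite, with $0\in F=-F$, and let $M$ be a positive integer. Suppose that no sum of between $1$ and $3M$ elements of $A$, repetitions allowed, belongs to $F$. Then there is an odd continuous function $\varphi:\mathbb R\to[-1,1]$ that vanishes on $F$ and satisfies*

$$\varphi(v+r_1+\dots+r_k)-\sum_{i=1}^k\varphi(r_i)\ge1-\frac1M-k\tag{6}$$

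*for all $v\in A$, all $k\ge0$ and all real $r_1,\dots,r_k$.*

## 3. THE CASE $n=2$

On the square, formula (5) reads

$$f(x_1,x_2)=\Phi_0[y(x_1,x_2)]+\Phi_1[y(x_1+a,x_2+a)]+g_1(x_1)+g_2(x_2)+g_0(\sqrt2\,x_1+\sqrt3\,x_2).$$

Three of the five hidden units are linear. Here we can prove optimality from monotonicity alone, without the structure (4).

**THEOREM 4.** *Let $y\in C(\mathscr E^2)$ be strictly increasing in each variable. No family consisting of $y$ and finitely many linear functions is basic.*

The square also shows why we encode the inputs. Under any function $\alpha_1\psi(x_1)+\alpha_2\psi(x_2)$, the two pairs of opposite corners of an axis-parallel rectangle have images with equal sums. Single grid images can therefore be separated, as in Sprecher (1996), but sums of two cannot. The functions (2) eliminate short relations of this kind between distant sets.

## 4. CONSTRUCTION OF $\psi$

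Distances in $\mathbb R^n$ are taken in the maximum norm. For disjoint compact sets $P,N\subset\mathscr E^n$, either of which may be empty, put $\sigma=1$ on $P$ and $\sigma=-1$ on $N$. A family $u_1,\dots,u_m$ *separates $(P,N)$ with margin $c$* if there are continuous $\Phi_i:\mathbb R\to[-1,1]$ with

$$\sigma\sum_i\Phi_i(u_i)\ge c\quad\text{on }P\cup N.$$

The next lemma is Kolmogorov's iteration in the category form due to Hedberg (1971) and Kahane (1975).

**LEMMA 2.** *Let $u_1,\dots,u_m\in C(\mathscr E^n)$ depend continuously on a parameter in a complete metric space. Suppose there is $c>0$ such that, for each pair $(P,N)$, the family separates $(P,N)$ with margin $c$ for a dense set of parameters. Then the family is basic for a residual set of parameters.*

Our parameter spaces consist of the continuous functions on a compact interval or cube that are nondecreasing in each variable, with the uniform metric. The strictly increasing functions are residual in such a space. Indeed, for each $\delta>0$, it is an open and dense condition to increase strictly from $x$ to $x'$ whenever $x\le x'$ coordinatewise and $|x-x'|\ge\delta$.

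For Theorem 1 the interval is $[0,b]$, where the integer $b$ exceeds every argument of $\psi$ in (3). Fix $(P,N)$, a nondecreasing continuous function $\psi_0$ on $[0,b]$, and $\varepsilon>0$. We approximate $\psi_0$ in three steps.

First, choose rational numbers $0=b_0<b_1<\dots<b_{K+1}=b$ of mesh less than $h$, such that

$$\text{the numbers }b_k-qa\quad(1\le k\le K,\ 0\le q<n)\text{ are distinct}.\tag{7}$$

We take $h$ so small that $\psi_0$ varies by less than $\varepsilon$ on each $[b_k,b_{k+1}]$, and that Lemma 3 below applies.

Second, choose rational numbers $c_0<\dots<c_K$ with $|c_k-\psi_0(b_k)|<\varepsilon$, such that

$$\sum_km_kc_k\ne0\quad\text{for all integers }|m_k|\le9n,\text{ not all zero}.\tag{8}$$

This is possible because (8) removes finitely many hyperplanes from a nonempty open set.

Third, for small $\eta>0$, call the intervals $(b_k-\eta,b_k)$, $1\le k\le K$, the *gaps*. Let $\psi$ be the continuous function that equals $c_k$ on $[b_k,b_{k+1})$ outside the gaps and is linear on each gap. Then $\psi$ is nondecreasing and $\|\psi-\psi_0\|\le2\varepsilon$.

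Write $\kappa(t)=k$ for $t\in[b_k,b_{k+1})$. The *grid image* of $x$ under the $q$th unit is

$$v_q(x)=\sum_{j=1}^J\alpha_j\,c_{\kappa(\ell_j(x)+qa)}.$$

Define the finite sets

$$A_q=v_q(P)\cup(-v_q(N)),\qquad F=\{0\}\cup\{\pm\alpha_j(c_k-c_{k-1}):1\le j\le J,\ 1\le k\le K\}.$$

They do not depend on $\eta$.

**LEMMA 3.** *If $h$ is small enough in terms of $n$ and $\operatorname{dist}(P,N)$, then no sum of between $1$ and $9n$ elements of $A_q$ belongs to $F$.*

## 5. PROOFS

*Proof of Lemma 1.* If $A$ is empty, take $\varphi=0$. Otherwise let $\rho>0$ be the distance from $F$ to the set of sums in the hypothesis, and put

$$D(t)=\inf\left\{\frac mM+\frac3\rho\,|t-v_1-\dots-v_m|:\ m\ge1,\ v_1,\dots,v_m\in A\right\}.$$

The function $D$ is positive, Lipschitz and subadditive. It is at most $1/M$ on $A$. It is at least $3$ on $F$: the first term gives this when $m>3M$, and the second when $m\le3M$.

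Let $H=\max(0,1-D)$ and $\varphi(t)=H(t)-H(-t)$. Then $\varphi$ is odd and continuous, takes values in $[-1,1]$, and vanishes on $F$. Moreover,

$$H(s+t)\ge H(s)+H(t)-1.\tag{9}$$

This is trivial if $H(s)H(t)=0$, and follows from subadditivity otherwise.

Let $v\in A$. Since $D(-v)\ge D(0)-D(v)\ge2$, we have $\varphi(v)=H(v)\ge1-1/M$. This is (6) for $k=0$. Next,

$$\varphi(v+r)-\varphi(r)=[H(v+r)-H(r)]+[H(-r)-H(-v-r)].$$

By (9), each bracket is at least $-1/M$. Since $D(r)+D(-v-r)\ge D(-v)\ge2$, one of $H(r)$ and $H(-v-r)$ is zero, so one bracket is nonnegative. Hence

$$\varphi(v+r)-\varphi(r)\ge-1/M.\tag{10}$$

Finally, let $t_1+t_2+t_3=0$. Then $\sum D(t_i)\ge3$, so $H$ vanishes at one of the three points, say $t_3$. By (9),

$$\varphi(t_1)+\varphi(t_2)+\varphi(t_3)\le H(t_1)+H(t_2)-H(t_1+t_2)\le1.$$

As $\varphi$ is odd, $\varphi(s+t)\ge\varphi(s)+\varphi(t)-1$ for all $s,t$. Induction gives $\varphi(\sum r_i)\ge\sum\varphi(r_i)-(k-1)$ for $k\ge1$. Together with (10), this proves (6). ∎

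*Proof of Lemma 2.* The parameters for which $(P,N)$ is separated with some margin greater than $c/2$ form an open dense set. Intersect these sets over the countably many disjoint pairs of finite unions of closed rational boxes in $\mathscr E^n$. Every disjoint compact pair is contained in such a pair. So for a residual set of parameters, every pair is separated with margin $c/2$.

Fix such a parameter, and let $\|f\|\le1$. Let $R=\sum\Phi_i(u_i)$ separate $\{f\ge1/2\}$ from $\{f\le-1/2\}$ with margin $c/2$. Since $|R|\le m$,

$$\left\|f-\frac R{4m}\right\|\le\theta:=\max\left(\frac34,\,1-\frac c{8m}\right)<1.$$

Repeat this with the rescaled remainders. The outer functions added at step $r=0,1,\dots$ are bounded by $\theta^r$. Their series converge uniformly and represent $f$. ∎

*Proof of Lemma 3.* We use the pigeonhole argument by which a finite set is recovered from its projections (compare Rényi, 1952). Suppose that

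$$\sum_{i=1}^mv_q(x^i)-\sum_{i=1}^{m'}v_q(z^i)\in F,$$

where $x^i\in P$, $z^i\in N$ and $1\le m+m'\le9n$. The $c_k$ are rational and the $\alpha_j$ are independent over $\mathbb Q$. So for all $j$ with at most one exception,

$$\sum_{i=1}^mc_{\kappa(\ell_j(x^i)+qa)}=\sum_{i=1}^{m'}c_{\kappa(\ell_j(z^i)+qa)}.$$

By (8), the two lists of subscripts agree up to order. In particular, $1\le m=m'\le9n/2$. Also, for each of these $j$ there is an $i$ with $|\ell_j(x^1)-\ell_j(z^i)|<h$.

Since $J-1>(n-1)\cdot9n/2$, one index $i$ serves for $n$ values of $j$. General position gives $|x^1-z^i|\le C_nh$, where $C_n$ depends only on $n$. This is impossible when $C_nh<\operatorname{dist}(P,N)$. ∎

*Proof of Theorem 1.* Let $\psi$ be as in Section 4, and let $y_q$ be the argument of $\Phi_q$ in (3). By Lemma 2, it suffices to show that for small $\eta$ the family $y_0,\dots,y_{n-1},\ell_0,\dots,\ell_J$ separates $(P,N)$ with margin $1/(6n)$.

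By Lemma 3, we may apply Lemma 1 to $A_q$ and $F$ with $M=3n$. Call the resulting function $\varphi_q$. For $s\in\ell_j(\mathscr E^n)$, put

$$r_{qj}(s)=\alpha_j[\psi(s+qa)-c_{\kappa(s+qa)}].$$

This vanishes unless $s+qa$ lies in a gap. Its only discontinuities are jumps from a value $\alpha_j(c_k-c_{k-1})$ to $0$, and $\varphi_q$ vanishes at both values. Hence $\varphi_q\circ r_{qj}$ is continuous, and we extend it continuously to $\mathbb R$ with values in $[-1,1]$. Define

$$U=\sum_{q=0}^{n-1}\left[\varphi_q(y_q)-\sum_{j=1}^J(\varphi_q\circ r_{qj})(\ell_j)\right].$$

Let $k(x)$ be the number of pairs $(j,q)$ for which $\ell_j(x)+qa$ lies in a gap. We have $y_q=v_q+\sum_jr_{qj}(\ell_j)$, and $\sigma(x)v_q(x)\in A_q$ for $x\in P\cup N$. Apply (6) to $\sigma v_q$ and the nonzero numbers among the $\sigma r_{qj}(\ell_j)$. Using oddness and summing over $q$, we obtain

$$\sigma(x)U(x)\ge n-\tfrac13-k(x),\qquad x\in P\cup N.\tag{11}$$

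To bound $k(x)$, consider the hyperplanes

$$\ell_j(x)=b_k-qa\qquad(1\le j\le J,\ 1\le k\le K,\ 0\le q<n).$$

By (7), two of them with the same $j$ are disjoint. No $n+1$ of them with distinct $j$ have a common point. Otherwise, a rational linear relation among their gradients would make a nontrivial rational combination of the $\alpha_j$ rational. Any $n$ of them with distinct $j$ meet in a single point, whose coordinates are algebraic. Let $Z$ be the finite set of these points that lie in $P\cup N$.

Since $\pi$ is transcendental, $\ell_0$ is injective on $Z$. Choose a continuous $g_0:\mathbb R\to[-\frac12,\frac12]$ equal to $\sigma(z)/2$ near $\ell_0(z)$ for each $z\in Z$. Then $\sigma g_0(\ell_0)=1/2$ on a relatively open set $V$ with $Z\subset V\subset P\cup N$. The set $V$ does not depend on $\eta$.

Each point of $P\cup N$ lies on at most $n$ of the hyperplanes. Each point of the compact set $(P\cup N)\setminus V$ lies on at most $n-1$. By compactness, for small $\eta$ we have $k\le n$ on $P\cup N$ and $k\le n-1$ on $(P\cup N)\setminus V$. Now (11) gives

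$$\sigma\,[U+g_0(\ell_0)]\ge\begin{cases}-\frac13+\frac12=\frac16&\text{on }V,\\[2pt] \ \ \,\frac23-\frac12=\frac16&\text{on }(P\cup N)\setminus V.\end{cases}$$

After collecting the terms that belong to the same $\ell_j$, all outer functions are bounded by $n$. Dividing by $n$ gives the required margin. ∎

The use of one extra real function at the points where $n$ gaps meet recalls Sternfeld's (1993) embedding of $n$-dimensional compacta in a product of $n$ dendrites and an interval. We use the same device again.

*Proof of Theorem 3.* Let $Q=[0,1+(n-1)a]^n$ and $\mathbf 1=(1,\dots,1)$. We verify the hypothesis of Lemma 2 with $c=1/2$. Fix $(P,N)$, a continuous nondecreasing function $y^*$ on $Q$, and $\varepsilon>0$. Extend $y^*$ to $\mathbb R^n$ by clipping each coordinate, and put $y^0(x)=y^*(x)+\varepsilon\sum_px_p$. This function is uniformly continuous, and

$$y^0(z)\ge y^0(x)+\varepsilon|z-x|\quad\text{whenever }z\ge x.$$

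Take $0<\delta<1$ with $2\delta<\operatorname{dist}(P,N)$, and put $\tau=\varepsilon\delta/4$. By perturbing a fine grid in a neighbourhood of $Q$, choose a finite set $G$ of rational points with two properties:

(a) for every $x\in Q$ there is $z\in G$ with $z\ge x$ and $y^0(z)<y^0(x)+\tau$;

(b) for each $p$, the numbers $z_p-qa$ with $z\in G$ and $0\le q<n$ are distinct.

Let $T_p$ be the set of numbers in (b). Choose distinct values $d_z\in[y^0(z),y^0(z)+\tau)$ for $z\in G$. Let $0<\eta<\delta/4$ be so small that $y^0$ varies by less than $\tau$ over distances at most $\eta$, and that the points of each $T_p$ are more than $4\eta$ apart. Take $\Lambda$ with $\Lambda\eta>\max d_z-\min d_z$, and define

$$y(x)=\min_{z\in G}\big(d_z+\Lambda|x-x\wedge z|\big),\qquad x\in Q,$$

where $\wedge$ is the coordinatewise minimum. This function is continuous and nondecreasing in each variable.

Let $z$ attain the minimum at $x$. By (a), $y(x)\le\max_{z'}d_{z'}$, so $|x-x\wedge z|<\eta$. Using (a) again,

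$$y^0(x)+2\tau>y(x)\ge y^0(z)>y^0(x)-\tau+\varepsilon|z-x\wedge z|.$$

It follows that $|y-y^0|<2\tau$ on $Q$, so $y$ is as close to $y^*$ as we wish when $\varepsilon$ is small. It also follows that $|z-x|<3\tau/\varepsilon+\eta<\delta$. According to whether $x\le z$ or not,

$$y(x)=d_z,\qquad\text{or}\qquad0<x_p-z_p<\eta\ \text{ for some }p.\tag{12}$$

Put $\sigma_{z,q}=1$ if $\operatorname{dist}(z-qa\mathbf 1,P)<\delta$, and $\sigma_{z,q}=-1$ otherwise. Choose continuous outer functions with values in $[-1,1]$ as follows. Let $\Phi_q(d_z)=\sigma_{z,q}$. Let $g_p$ equal $\sigma_{z,q}$ within distance $\eta$ of $z_p-qa$, and vanish at distance $2\eta$ or more from $T_p$.

Fix $x\in P\cup N$, and let $k$ be the number of $p$ with $\operatorname{dist}(x_p,T_p)<2\eta$. For each $q$, choose a minimizer $z$ at the point $x+qa\mathbf 1$. Then $\sigma_{z,q}=\sigma(x)$. Under the first alternative in (12), the $q$th nonlinear term of (5) equals $\sigma(x)$. Under the second, $g_p(x_p)=\sigma(x)$ for the corresponding $p$. Different $q$ give different $p$ here, because $x_p$ is within $\eta$ of at most one point of $T_p$. If the second alternative is used for $e$ values of $q$, then

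$$\sigma(x)\left[\sum_q\Phi_q(y(x+qa\mathbf 1))+\sum_{p=1}^ng_p(x_p)\right]\ge(n-2e)+e-(k-e)=n-k.$$

The set $Z=(T_1\times\dots\times T_n)\cap(P\cup N)$ is finite and consists of rational points, so $\sum\alpha_px_p$ is injective on it. Choose $g_0$ and $V$ for this linear function as in the preceding proof. For small $\eta$, compactness gives $k\le n-1$ outside $V$. Adding the $g_0$ term therefore gives margin $1/2$ both on $V$ and outside it. ∎

For the lower bounds we use two standard facts. The first is the dual criterion for basic families (see Sternfeld, 1978). If $u_1,\dots,u_m$ is basic, the open mapping theorem gives a constant $C$ such that

$$\|\mu\|\le C\sum_i\|(u_i)_*\mu\|\tag{13}$$

for every complex Borel measure $\mu$ on $\mathscr E^n$. Here $u_*\mu$ is the image measure and $\|\cdot\|$ is total variation. If the family is not basic, the same theorem shows that the represented functions form a meagre set.

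The second fact follows from the Riemann–Lebesgue lemma and dominated convergence. For $\rho\in L^1(\mathbb R^d\times\mathbb R)$,

$$\int\left|\int\rho(z,t)e^{\mathrm i\omega t}\,dt\right|dz\longrightarrow0\qquad(\omega\to\infty).\tag{14}$$

The next lemma adapts the classical obstruction to smooth inner functions (compare Kaufman, 1974) to a parametrized set of positive measure.

**LEMMA 4.** *Let $K\subset\mathbb R^{n-1}\times\mathbb R$ be compact and of positive measure, and let $T:K\to\mathscr E^n$ be continuous and injective. Suppose that for each member $u$ of a finite family in $C(\mathscr E^n)$, either*

*(i) $u(T(z,t))$ depends only on $z$, or*

*(ii) $u\circ T$ agrees on $K$ with a function that is $C^1$ near $K$ and has nonzero gradient on $K$.*

*Then the family is not basic.*

*Proof of Lemma 4.* Write $\zeta=(z,t)$, and fix a density point of $K$. Choose $\xi\in\mathbb R^n$ with $\xi_n\ne0$ that is not parallel to any of the gradients in (ii) at this point. Intersect $K$ with a small closed ball about the point. We may then assume that each function in (ii), together with $\xi\cdot\zeta$, is part of a $C^1$ coordinate system near $K$.

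Let $\mu_\omega=T_*(1_Ke^{\mathrm i\omega\xi\cdot\zeta}d\zeta)$. Since $T$ is injective, $\|\mu_\omega\|$ equals the measure of $K$. On the other hand, $\|u_*\mu_\omega\|\to0$ for each $u$. In case (i) this is (14) in the coordinates $(z,t)$. In case (ii) it is (14) in the coordinate system just chosen. So (13) fails. ∎

*Proof of Theorem 2.* We construct $K$ and $T$ as in Lemma 4.

*Step 1: localization.* By shrinking an open ball $\Omega\subset\mathscr E^n$ finitely many times, arrange that each $\psi_{qj}$ is either $C^1$ on $\lambda_j(\Omega)$ or $C^1$ on no open subinterval of it. Let $R_q$ be the set of $j$ for which the second alternative holds. Then

$$y_q=y_q^*+\sum_{j\in R_q}\psi_{qj}(\lambda_j),\qquad y_q^*\in C^1(\Omega).$$

Any $n-1$ of the $\lambda_j$ are constant along a unique direction. Shrink $\Omega$ further so that, in each of these finitely many directions, the derivative of each $u_i$ and each $y_q^*$ is either identically zero or nowhere zero.

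*Step 2: coordinates.* Choose a maximal collection of pairs $(q,j)$ with $j\in R_q$ in which no $q$ and no $j$ is repeated. After renumbering, the pairs are $(1,1),\dots,(r,r)$, where $0\le r\le w\le n-1$. By maximality,

$$R_q\subset\{1,\dots,r\}\qquad\text{for }q>r.\tag{15}$$

Use $s_i=\lambda_i(x)$ for $i<n$ and $t=\lambda_n(x)$ as coordinates. Work in a closed box $I_1\times\dots\times I_n$ in these coordinates that lies in $\Omega$. For $j\ge n$,

$$\lambda_j=\beta_j+\sum_{i<n}\beta_{ji}s_i+\gamma_jt,\qquad\gamma_j\ne0,\tag{16}$$

by general position. For $q\le r$, put

$$h_q(s,t)=\frac{\partial y_q^*}{\partial s_q}(s,t)+\sum_{j\in R_q,\ j\ge n}\beta_{jq}\,\psi_{qj}'(\lambda_j(s,t)),$$

using Borel versions of the almost everywhere derivatives. These derivatives are integrable. By (16) and the continuity of translation in $L^1$, the map $s\mapsto h_q(s,\cdot)$ is continuous into $L^1(I_n)$.

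*Step 3: reparametrization.* For $i<n$, the function

$$s\longmapsto s+\sum_q\operatorname{Var}\big(\psi_{qi};[\min I_i,s]\big)$$

is continuous and strictly increasing on $I_i$. Let $S_i$ be its inverse. Both $S_i$ and $\Psi_{qi}=\psi_{qi}\circ S_i$ are Lipschitz. Put $S(z)=(S_1(z_1),\dots,S_{n-1}(z_{n-1}))$, and let $T(z,t)$ be the point with coordinates $(S(z),t)$. The map $T$ is continuous and injective.

*Step 4: excluding cancellation.* Let $q\le r$. Since $\psi_{qq}$ is not $C^1$ in the interior of $I_q$, there is an interior point $s_q^*$ at which the quotients

$$\frac{\psi_{qq}(s')-\psi_{qq}(s'')}{s'-s''}$$

have no finite limit as $s',s''\to s_q^*$. By the Cauchy criterion, there is $\delta>0$, common to all $q\le r$, such that these quotients have oscillation greater than $2\delta$ in every neighbourhood of $s_q^*$. Hence, for every open interval $W\subset I_q$ containing $s_q^*$ and every real $c$, the set

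$$B_q(W,c)=\{z_q:\ S_q(z_q)\in W,\ \ |\Psi_{qq}'(z_q)+cS_q'(z_q)|>\delta S_q'(z_q)\}$$

has positive measure. Otherwise, integration would put all the quotients over $W$ within $\delta$ of $-c$.

For $r<i<n$, take any interior point $s_i^*$ of $I_i$. There are constants $c_1,\dots,c_r$ and a set of $t$ of positive measure on which $|h_q(s^*,t)-c_q|<\delta/2$ for all $q\le r$. By the continuity in Step 2, there are open intervals $W_i\subset I_i$ about $s_i^*$ with the following property: for every $s\in\prod W_i$, the inequalities

$$|h_q(s,t)-c_q|<\delta\qquad(q\le r)\tag{17}$$

hold simultaneously on a set of $t$ of positive measure.

Let $K_0$ consist of the points $(z,t)$ such that $S(z)\in\prod W_i$, $z_q\in B_q(W_q,c_q)$ for $q\le r$, and (17) holds at $(S(z),t)$. By Fubini's theorem, $K_0$ has positive measure. Since $S_q'\ge0$, on $K_0$ we have

$$\Psi_{qq}'(z_q)+S_q'(z_q)\,h_q(S(z),t)\ne0\qquad(q\le r).\tag{18}$$

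*Step 5: passage to $C^1$ functions.* A function of bounded variation on an interval agrees, together with its derivative, with a $C^1$ function outside a set of arbitrarily small measure (a special case of Whitney, 1951). Apply this to the $S_i$, the $\Psi_{qi}$, and the $\psi_{qj}$ with $j\ge n$. The exceptional sets pull back to sets of small measure in $(z,t)$. For the last group, this holds because $\gamma_j\ne0$ in (16). So some compact $K\subset K_0$ of positive measure avoids all of them.

Substituting the $C^1$ replacements, we find that each $y_q\circ T$ and each $u_i\circ T$ agrees on $K$ with a function that is $C^1$ near $K$. For $y_q$ with $q\le r$, the $z_q$-derivative of this function on $K$ is (18), so (ii) of Lemma 4 holds. For $q>r$, (15) shows that $y_q-y_q^*$ depends only on $s$. By Step 1, $\partial y_q^*/\partial t$ is identically zero or nowhere zero, which gives (i) or (ii), respectively. The same alternative holds for each $u_i$. Lemma 4 completes the proof. ∎

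*Proof of Theorem 4.* We use a randomized version of the alternating paths familiar from the theory of basic sets (see Skopenkov, 2010). We may assume that the linear functions $\lambda_1,\dots,\lambda_m$ are nonzero and pairwise nonproportional, with $m\ge1$. Suppose that (13) holds, and fix an integer $L>C^2$.

Let $O$ be the open square. By strict monotonicity, $x\mapsto(y(x),x_1-x_2)$ is injective, so it maps $O$ homeomorphically onto an open set. Call its inverse $\Gamma(z,u)$. Between two points of a level set of $y$, the increments of $x_1$ and $x_2$ have opposite signs. Thus $\Gamma$ is Lipschitz in $u$. Where $\partial\Gamma/\partial u$ exists, its components differ by $1$, so at most one $\lambda_j$ annihilates it.

Define random points $X_0,\dots,X_{2L}$ in $O$. Let $X_0$ be uniform. For $r=1,\dots,L$, given the earlier points, proceed as follows.

- Put $z=y(X_{2r-2})$, choose $u$ uniformly from the domain of $\Gamma(z,\cdot)$, and set $X_{2r-1}=\Gamma(z,u)$.
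- Let $j_r$ be the index of the function $\lambda_j$ that annihilates $\partial\Gamma/\partial u$ at $(z,u)$. If there is none, let $j_r=1$.
- Choose $X_{2r}$ uniformly on the chord of $O$ through $X_{2r-1}$ on which $\lambda_{j_r}$ is constant.

The conditional laws have no atoms, so the points are almost surely distinct. Hence there is an event $\mathcal A$, of probability $p_0>0$, on which the $j_r$ are constant and the points lie in fixed, pairwise disjoint discs. Choose a linear function $\xi$ that is not a multiple of any $\lambda_j$, and define

$$\mu_k(B)=\mathbb E\big[1_{\mathcal A}\,e^{\mathrm i\omega\xi(X_0)}\,1_B(X_k)\big],\qquad0\le k\le2L.$$

These measures are mutually singular. They satisfy $\|\mu_0\|=p_0$ and $\|\mu_k\|\le p_0$, and

$$y_*\mu_{2r-2}=y_*\mu_{2r-1},\qquad(\lambda_{j_r})_*\mu_{2r-1}=(\lambda_{j_r})_*\mu_{2r}.\tag{19}$$

Let $k\in\{2r-1,2r\}$ and $j\ne j_r$. On $\mathcal A$, the conditional law of $\lambda_j(X_k)$ given $X_0$ is absolutely continuous. For $k=2r$, this holds because $\lambda_j$ is not constant on the chord. For $k=2r-1$, it holds because a Lipschitz function has zero derivative almost everywhere on the preimage of a null set. So the law of $(X_0,\lambda_j(X_k))$ restricted to $\mathcal A$ has a density, and (14) gives $\|(\lambda_j)_*\mu_k\|\to0$ as $\omega\to\infty$. Also $\|(\lambda_j)_*\mu_0\|\to0$ for every $j$, by (14) in the coordinates $(\lambda_j,\xi)$.

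Apply (13) to $\mu_0-\mu_1+\dots+\mu_{2r}$. By (19),

$$\sum_{k=0}^{2r}\|\mu_k\|\le C\|\mu_{2r}\|+o(1),\qquad r=1,\dots,L.$$

Since $\|\mu_0\|=p_0$, each $\|\mu_{2r}\|$ is at least $p_0/C-o(1)$. The inequality for $r=L$ then gives $Lp_0/C\le Cp_0+o(1)$, which contradicts $L>C^2$. ∎

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\mathscr E^n$ | the cube $[0,1]^n$ |
| $a$ | a fixed positive rational shift |
| $\alpha_j$ | square root of the $j$th prime |
| $\ell_0,\dots,\ell_J$ | the affine functions (2), with $J=5n^2$ |
| $P,N$ | disjoint compact subsets of $\mathscr E^n$ |
| $\sigma$ | the function equal to $1$ on $P$ and $-1$ on $N$ |
| $v_q(x)$ | grid image of $x$ under the $q$th unit |
| $u_*\mu$ | image of the measure $\mu$ under $u$ |
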